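# Federated Reinforcement Learning from Visit Counts: Four Adversaries and Four Regret Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated Q-learning, each agent ends a round by uploading rewards, visit counts, and averages of next-state values. Only the last item records which state followed which. We ask whether it can be dropped. For tabular episodic MDPs with $M$ agents, $T$ steps per agent, and a budget of one round per $\ell$ episodes, we determine the minimax regret of the count-only protocol, up to factors polynomial in the size of the MDP and in $\log(MT)$. The answer depends on what the adversary who picks the initial states can observe. The regret is $\sqrt{MT}$ if it observes nothing, $\sqrt{MT\ell}$ if it observes past trajectories, and $\min\{MT,\ell\sqrt{MT}\}$ if it observes past messages. If it observes both, the regret is linear unless the agents synchronize after almost every episode. With value uploads, logarithmically many rounds give regret $\sqrt{MT}$ in all four cases.

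## 1 Introduction

Federated reinforcement learning (RL) lets several agents learn one task while their trajectories stay local. Zheng et al. (2023) showed that this is compatible with efficient exploration. Their algorithms FedQ-Hoeffding and FedQ-Bernstein have total regret of order $\sqrt{MT}$, a linear speedup in $M$, and use $O(\log T)$ communication rounds. Later work reached the minimax rate $\tilde O(\sqrt{H^2SAMT})$ and lowered the burn-in cost (Zheng et al., 2025; Zhang et al., 2025). All three papers let an adversary select the initial states.

An upload in the protocol of Zheng et al. (2023) has three parts: the rewards $r_h(x,a)$, the visit counts $n_h(x,a)$, and the averages $v_{h+1}(x,a)$ of a value estimate over the states that followed $(x,a)$. The first two parts need only a tally at each step. The third requires the agent to link consecutive steps of an episode, for instance by following an individual user over time.

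Tallies are informative, because the counts at step $h+1$ are a noisy linear function of the counts at step $h$. This suggests the following question:

> *Do linear regret speedup and low communication cost survive when the agents upload only their counts and rewards?*

The answer turns on how the initial states are chosen, which makes no difference to the guarantees above. Our contributions are as follows.

- **Algorithmic Design.** We give three count-only algorithms, each of which randomizes a different decision of the server. FedCount-Spanner randomizes the policy. FedCount-Probe isolates single episodes at hidden times. FedCount-Abort ends rounds unpredictably.

- **Performance Guarantees.** We prove matching upper and lower bounds in $M$, $T$ and the number of rounds for four adversaries (Table 1). Against any sequence of initial states fixed in advance, counts give linear speedup with polylogarithmically many rounds. Against an unrestricted adversary, the regret is linear even if the agents synchronize after 99% of their episodes.

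- **Technical Novelty.** Our lower bounds arrange initial states so that outcomes cancel in the counts. One construction makes the cancellation exact wherever the round stops, so the server learns nothing. Our upper bounds control regret without estimating individual transition probabilities in the oblivious case, and use random stopping to limit cancellation in the other cases where it can be limited.

**Table 1: Regret with and without value uploads.**

| Upload | Adversary observes | Rounds | Regret | Reference |
|---|---|---|---|---|
| Counts and values | trajectories and messages | $M\log T$ | $\sqrt{MT}$ | Zheng et al. (2023) |
| Counts | nothing | $M\log^2(MT)$ | $\sqrt{MT}$ | this work |
| Counts | trajectories | $T/(H\ell)$ | $\sqrt{MT\ell}$ | this work |
| Counts | messages | $T/(H\ell)$ | $\min\{MT,\ \ell\sqrt{MT}\}$ | this work |
| Counts | trajectories and messages | $T/(H\ell)$ | $\sqrt{MT}+MT(1-1/\ell)$ | this work |

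*Factors polynomial in $H,S,A$ are omitted, as are logarithmic factors in the regret. The last four regrets are minimax rates. Related work is discussed in Appendix A.*

## 2 Background and Problem Formulation

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\|w\|_G^2=w^\top Gw$. The symbol $O(\cdot)$ hides only numerical constants.

### 2.1 Preliminaries

A tabular episodic Markov decision process (MDP) has $S$ states, $A$ actions and $H$ steps. Its kernels $P_h(\cdot\mid x,a)$ and deterministic rewards $r_h(x,a)\in[0,1]$ are unknown. We write $V_h^\pi$ for the value function of a Markov policy $\pi$, and $V_h^\star,Q_h^\star$ for the optimal value functions. A policy is *optimal* if $V_1^\pi(x)=V_1^\star(x)$ for every $x$.

### 2.2 The Count-Only Federated RL Framework

There are $M$ agents and $J$ time *slots*. In each slot, every agent plays one episode in its own copy of the MDP. Put
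$$T=HJ,\qquad N=MJ,\qquad \iota=\log(8HSAN).$$
If agent $m$ starts slot $j$ at $x_1^{m,j}$ with policy $\pi^{m,j}$, then
$$\mathrm{Regret}(T)=\sum_{m,j}\big(V_1^\star-V_1^{\pi^{m,j}}\big)(x_1^{m,j}).$$

**Protocol.** Each round has three stages.

1. The server sends each agent a deterministic Markov policy, and a threshold in $\{1,2,\dots,\infty\}$ for each triple $(x,a,h)$.
2. The agents play these policies. The round ends after the first slot at which some agent's within-round count reaches a threshold, the server aborts, or time runs out.
3. Each agent uploads its within-round counts $n_h(x,a)$ and the rewards of the triples it visited.

This is the protocol of Zheng et al. (2023) without the value upload. We also allow arbitrary thresholds, different policies for different agents, server aborts, and private randomness at the server. The server hears nothing during a round, so we may assume that it privately draws its abort time when the round starts. Its *view* consists of its randomness and all uploads.

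A *$K$-round algorithm* never uses more than $K\le J$ rounds. We set $\ell=J/K$.

**Adversaries.** An adversary knows the MDP and the algorithm, may randomize, and picks the initial states before each slot. There are four kinds.

- An *oblivious* adversary observes nothing.
- A *watcher* observes the trajectories of all earlier slots.
- A *listener* observes all messages sent so far, and when they were sent.
- An *unrestricted* adversary observes both.

None of them observes the server's private randomness. Let $\mathcal R_{\rm obl},\mathcal R_{\rm wat},\mathcal R_{\rm lis},\mathcal R_{\rm unr}$ denote the minimax expected regrets. In each case the infimum is over $K$-round algorithms, and the supremum is over MDPs and adversaries of that kind.

## 3 Algorithm Design

All of our algorithms give every agent the same policy.

### 3.1 The FedCount-Spanner Algorithm

This algorithm is for oblivious adversaries. It groups rounds into *epochs* and uses one policy per epoch. Let
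$$D=HS^2A,\qquad F=6H^2S^3A^2\iota,\qquad \gamma=\sqrt{2N\iota}.$$

**Event-Triggered Epochs.** Let $\bar\nu_e(x)$ be the number of episodes started at $x$ before epoch $e$. Let $\nu_e(x)$ be the number started there during epoch $e$. Throughout the epoch, the step-1 thresholds at $x$ equal
$$t_e(x)=\lfloor\bar\nu_e(x)/(4FM)\rfloor+1,$$
and all other thresholds are infinite. The epoch ends with the first round after which $\nu_e(x)\ge Mt_e(x)$ for some $x$.

**Server-side Confidence Set.** Let $n_h^e\in\mathbb R^{SA}$ be the step-$h$ counts of epoch $e$, summed over agents and rounds. The set $\mathcal C_e$ contains the MDPs $(P',r')$ that agree with all rewards uploaded before epoch $e$ and satisfy
$$\Big|\langle n_h^{e'},P'_h(y\mid\cdot)\rangle-\sum_a n_{h+1}^{e'}(y,a)\Big|\le\gamma\qquad\text{for all }e'<e,\ h<H,\ y.\tag{1}$$
Let $\Pi_e$ be the set of deterministic policies that are optimal in some MDP of $\mathcal C_e$.

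**Policy Selection.** The server fixes any reference MDP in $\mathcal C_e$. Let $X(\pi)\in\mathbb R^D$ list, for each initial state, the probability that $\pi$ visits each triple in that MDP.

The server finds a set $B_e\subseteq\Pi_e$ of at most $D$ policies such that every $X(\pi)$ with $\pi\in\Pi_e$ is a combination of $\{X(\pi'):\pi'\in B_e\}$ with coefficients in $[-1,1]$. By Cramer's rule, any basis of maximal volume will do. This is a barycentric spanner (Awerbuch and Kleinberg, 2008). The epoch's policy $\pi_e$ is drawn uniformly from $B_e$. If $\mathcal C_e$ is empty, $\pi_e$ is arbitrary.

### 3.2 The FedCount-Probe and FedCount-Abort Algorithms

Both algorithms use infinite thresholds and share a planner.

**Optimistic Planner.** The inputs are recorded counts $\bar n_h(x,a)$, nonnegative estimates $\hat P_h$, and parameters $\beta,n_0$. Set $V_{H+1}=0$ and $V_h(x)=\max_aQ_h(x,a)$. Set $Q_h(x,a)=H$ if $\bar n_h(x,a)<n_0$, and otherwise
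$$Q_h(x,a)=\min\Big\{H,\ r_h(x,a)+[\hat P_hV_{h+1}](x,a)+H\beta/\sqrt{\bar n_h(x,a)}\Big\}.$$
The planner returns a greedy policy.

**FedCount-Probe (for watchers).** Split the slots into $\lfloor K/3\rfloor$ consecutive blocks of length at most $6\ell$. The policy is constant within each block.

At the start of a block, the server privately picks one of its slots uniformly and makes that slot a round by itself. This takes at most three rounds per block. The counts of a single episode are its trajectory, so the server records $M$ trajectories. At the end of the block it reruns the planner on the empirical kernel of all recorded trajectories, with $\beta=3\sqrt{S\iota}$ and $n_0=M$.

**FedCount-Abort (for listeners).** Let $q=1/(8\ell)$, $n_{\max}=\lceil8\ell\rceil$ and $\Lambda=3SA\iota$. After slot $j$, the server aborts if an independent coin $\xi_j\sim\mathrm{Ber}(q)$ equals 1 or the round has lasted $n_{\max}$ slots. A $K$-th round, if reached, runs to the end.

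For $h<H$ and a state $y$, each upload gives a step-$h$ count vector $z$ and the number $Y$ of visits to $y$ at step $h+1$. After each round the server computes
$$\hat P_h(y\mid\cdot)\in\arg\min_{p\in\{0,1/N,\dots,1\}^{SA}}\ \sum_{\text{uploads}}(Y-\langle z,p\rangle)^2.\tag{2}$$
It then reruns the planner with all visits recorded, $\beta=136S\ell\sqrt\Lambda$ and $n_0=64M\ell\Lambda$.

### 3.3 Intuition behind the Algorithm Design

Counts pose the regression problem $Y=\langle z,P_h(y\mid\cdot)\rangle+\text{noise}$, in which the adversary partly controls $z$.

An oblivious adversary can leave many transition probabilities poorly determined. However, it commits to the initial states before the policy is drawn. Any uncertainty that matters for choosing a policy is therefore exposed by a random member of the spanner with probability at least $1/D$.

A watcher can answer each action with an initial state that cancels its effect. It cannot tell when an episode is about to be uploaded alone, so each upload is still worth about one sample.

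A listener can also open each round with noisy episodes, which defeats isolated probes. But consecutive values of the running count vector differ by one visit, so a cancellation cannot hold at all times. A random abort catches an uncancelled visit in noise of variance about $\ell$. Each upload is then worth about $1/\ell$ samples.

An unrestricted adversary also sees the noise, and it can use the noise to do the cancelling.

## 4 Performance Guarantees

Throughout, $H\ge2$, $S\ge6$, $A\ge2$ and $J\ge2$. Let $K_0=72MH^2S^5A^2\iota^2$.

**Theorem 4.1 (Minimax Regret).** *For $K_0\le K\le J$, up to factors polynomial in $H,S,A,\iota$,*
$$\mathcal R_{\rm obl}\asymp\sqrt{MT},\qquad \mathcal R_{\rm wat}\asymp\sqrt{MT\ell},$$
$$\mathcal R_{\rm lis}\asymp\min\{MT,\ell\sqrt{MT}\},\qquad \mathcal R_{\rm unr}\asymp\sqrt{MT}+MT(1-1/\ell).$$

Against each of the last three adversaries, regret $\tilde O(\sqrt{MT})$ therefore requires $\tilde\Omega(T)$ rounds. Against a listener, even sublinear regret requires more than order $\sqrt{T/M}$ rounds. Theorem 4.1 follows from the next two theorems and the trivial bound $\mathrm{Regret}(T)\le MT$.

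**Theorem 4.2 (Lower Bounds).** *There is a numerical constant $c>0$ such that, for every $K\le J$:*

(a) $\mathcal R_{\rm obl}\ge c\min\{MT,\sqrt{HSMT}\}$;

(b) $\mathcal R_{\rm wat}\ge c\min\{MT,\sqrt{HSMT\ell}\}$;

(c) $\mathcal R_{\rm lis}\ge c\min\{MT,\ell\sqrt{HSMT}\}$;

(d) $\mathcal R_{\rm unr}\ge(H-1)M(J-K)/8$.

*Proof Sketch.* Every episode ends in success or failure. A decision state has actions of two signs, and the better sign is unknown. Each sign has a mirror state with the complementary success probability. A decision episode and its mirror episode have a total number of successes whose law does not depend on the better sign. Only pairs cut by the end of a round are informative. This gives (b), and adding noise to each round gives (c).

For (d), the adversary plays a fair-coin episode. It then picks whichever of the decision state and its mirror gives the opposite outcome. The counts show either the coin or the pick, never both, and each alone is uniform. Appendix C gives the proofs, including the treatment of thresholds. ∎

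**Theorem 4.3 (Upper Bounds).** *Let $K_0\le K\le J$. The following $K$-round algorithms have the stated expected regrets.*

(a) *FedCount-Spanner, against oblivious adversaries:* $O(H^8S^{13}A^5\iota^5\sqrt N)$. *It uses at most $K_0$ rounds.*

(b) *FedCount-Probe, against watchers:* $O(H^2SA\sqrt{\iota N\ell})$.

(c) *FedCount-Abort, against listeners:* $O(H^2S^2A^2\iota\,\ell\sqrt N)$.

(d) *The planner of FedCount-Probe, run on $K-1$ single-slot rounds followed by one last round, against unrestricted adversaries:* $HM(J-K)+O(H^2SA\sqrt{\iota N})$.

Each round exchanges $O(MHS)$ scalars, so the communication cost in (a) is polylogarithmic in $T$.

*Proof Sketch.* For (a), call an epoch *calm* if past data predict the counts of every spanner policy on that epoch's initial states. In a calm epoch, every remaining candidate policy has small regret. A determinant argument shows that at most $F$ epochs are not calm. The thresholds ensure that the initial states of such an epoch are dominated by those of earlier calm epochs, and regret is monotone in the initial states.

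For (c), an error $u$ in one transition probability moves the running prediction error by $u$ at every visit. The aborts sample a $q$ fraction of these running errors, so least squares forces $u$ to be of order $\ell/\sqrt{\bar n}$. Appendix D gives the proofs. ∎

## 5 Extension to Randomized Policies

The protocol above follows the federated Q-learning literature in broadcasting deterministic policies. Randomizing the actions is the usual remedy for confounding. It does not restore logarithmic communication here, because a watcher reacts to the realized actions.

**Theorem 5.1.** *Parts (a) and (b) of Theorem 4.2 remain true when the server may send randomized Markov policies.*

The proofs in Appendix C.2 and C.3 cover this case. Hence the first two rates of Theorem 4.1 are unchanged. In particular, regret $\tilde O(\sqrt{MT})$ against an unrestricted adversary still requires $\tilde\Omega(T)$ rounds.

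## 6 Conclusion

Without the value upload, linear speedup with polylogarithmic communication remains possible for every fixed sequence of initial states. It becomes impossible once those states can react to either trajectories or messages, and we have determined the resulting trade-offs in $M$, $T$ and $K$.

Three questions remain open. We have not matched the polynomial factors in $H,S,A$, except in the linear term of $\mathcal R_{\rm unr}$. FedCount-Spanner and the grid search (2) are not computationally efficient as written. Finally, we do not know the exact rates of randomized policies against listeners and unrestricted adversaries.

## Appendix A. Related Works

**Federated regret minimization.** The algorithms of Zheng et al. (2023, 2025), Zhang et al. (2025) and Labbi et al. (2024) all upload statistics that link a state-action pair to its successors. We know of no earlier analysis of their protocol without such statistics.

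**Markov chains from aggregate data.** Regressing counts on earlier counts goes back to Miller (1952). Bernstein and Sheldon (2016) study this estimator and moment-based alternatives for stationary, uncontrolled chains. Our estimator (2) is a version of Miller's. That aggregates can hide individual relationships is the ecological fallacy of Robinson (1950). Our lower bounds measure how well an online adversary can sustain this effect when the learner decides where each aggregate ends.

**Restricted feedback.** Efroni et al. (2021) and Cohen et al. (2021) observe trajectories but only total rewards. Zhuo et al. (2026) observe only the total reward of each episode. In these models, episodes are not pooled. Esfandiari et al. (2022) pool bandit rewards across users and compare groups that differ by one user. Appendix D.3 uses a related differencing idea, although our server never sees both of two nested aggregates.

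**Tools.** Barycentric spanners and hidden probes within blocks appear in Awerbuch and Kleinberg (2008). The watcher's rate has the form familiar from label-efficient prediction (Cesa-Bianchi et al., 2005). We also use determinant doubling (Abbasi-Yadkori et al., 2011), optimistic value iteration (Azar et al., 2017) and Assouad's method (Tsybakov, 2009).

## Appendix B. Auxiliary Lemmas

**Lemma B.1.** *Let $C_j\in[0,B]$ be $\mathcal F_j$-measurable and let $\xi_j\in\{0,1\}$ be $\mathcal F_{j+1}$-measurable. Suppose that $\Pr(\xi_j=1\mid\mathcal F_j)\ge q$ whenever $C_j>0$. For any $\lambda>0$, with probability at least $1-e^{-\lambda}$,*
$$\sum_{j\le t}\xi_jC_j\ge\frac q2\sum_{j\le t}C_j-B\lambda\qquad\text{for all }t.$$

*Proof.* Since $1-e^{-s}\ge s/2$ on $[0,1]$, the process $\exp\big(\sum_{j\le t}(q/2-\xi_j)C_j/B\big)$ is a supermartingale. Apply Ville's maximal inequality. ∎

**Lemma B.2.** *Suppose that at most $n\le N$ episodes are recorded, each selected before it begins. Suppose that they come in batches of at most $n_0$ episodes, and that each batch uses the planner's output on all earlier batches. Assume that with probability at least $1-1/N$, every run of the planner satisfies*
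$$\|\hat P_h(\cdot\mid x,a)-P_h(\cdot\mid x,a)\|_1\le\beta/\sqrt{\bar n_h(x,a)}\quad\text{whenever }h<H\text{ and }\bar n_h(x,a)\ge n_0.\tag{3}$$
*Then the recorded episodes have expected regret at most $6H^2\beta\sqrt{SAn}+2H^2SAn_0+H$.*

*Proof.* Consider a run at which (3) holds. Backward induction gives $Q_h\ge Q_h^\star$. For the greedy policy $\pi$,
$$V_1^\star(x)-V_1^\pi(x)\le V_1(x)-V_1^\pi(x)=\mathbb E^\pi\sum_h(Q_h-r_h-P_hV_{h+1})(x_h,a_h).$$
Each summand is at most $H$. It is at most $2H\beta/\sqrt{\bar n_h}$ when $\bar n_h\ge n_0$.

Fix a triple. At most $2n_0$ of its recorded visits occur while $\bar n_h<n_0$. If the $i$-th recorded visit occurs while $\bar n_h\ge n_0$, then $i\le\bar n_h+n_0\le2\bar n_h$. A triple with $v$ recorded visits thus contributes at most $2Hn_0+6H\beta\sqrt v$. Sum over triples using Cauchy–Schwarz. The failure of (3) adds at most $Hn/N\le H$. ∎

## Appendix C. Proofs of Theorems 4.2 and 5.1

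### C.1 The Hard Instances

Let $I=\lfloor S/3\rfloor-1\ge S/9$. At step 1 we use the following states:

- decision states $x_i$, for $i\in[I]$;
- mirror states $u_{i,+}$ and $u_{i,-}$, for $i\in[I]$;
- neutral states $z_0,z_{1/2},z_1$.

From step 2 onward, an episode stays in one of two absorbing states, *good* or *bad*. The reward is 1 in the good state at steps $2,\dots,H$, and 0 elsewhere.

Give action 1 the sign $+$ and all other actions the sign $-$. For $\omega\in\{\pm1\}^I$ and $\Delta\in(0,1/2]$, the probability of moving to the good state is
$$\tfrac12+\Delta\omega_i\sigma\ \text{ from }x_i\text{ under sign }\sigma,\qquad \tfrac12-\Delta\omega_i\sigma\ \text{ from }u_{i,\sigma},\qquad p\ \text{ from }z_p.$$
The wrong sign at $x_i$ costs $2\Delta(H-1)$. No other choice matters, and the rewards do not depend on $\omega$.

A *pair* is an episode from $x_i$ with sign $\sigma$, followed by an episode of the same agent from $u_{i,\sigma}$. It has zero successes with probability $\frac14-\Delta^2$, and two successes with the same probability. So its number of successes has a law that does not depend on $\omega$.

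In a *decision slot*, every agent starts at $x_i$ with its own fresh uniform index $i$. Let $\mathbb P_\omega$ be the law of the server's view, and let $\omega^i$ be $\omega$ with coordinate $i$ flipped.

**Lemma C.1.** *Suppose that there are always at least $J/8$ decision slots. Suppose that whether a slot is one is determined before it begins and can be read from the server's view. If $\sum_i\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega^i})\le I/2$ for every $\omega$, then some $\omega$ has expected regret at least $\Delta MT/32$.*

*Proof.* Let $w_i$ be the probability that the policy gives to sign $+$ at $x_i$, averaged over the agents and the first $\lceil J/8\rceil$ decision slots. It is a function of the view. Put $e_i=1-w_i$ if $\omega_i=1$, and $e_i=w_i$ otherwise. Because the indices are fresh, the expected regret is at least
$$\frac{MJ}8\cdot2\Delta(H-1)\cdot\frac1I\sum_i\mathbb E_\omega e_i.$$
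We have $\mathbb E_\omega e_i+\mathbb E_{\omega^i}e_i\ge1-\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega^i})$. By Pinsker's and Jensen's inequalities, the average of these distances over $i$ and $\omega$ is at most $1/2$. Hence the average of $\mathbb E_\omega e_i$ is at least $1/4$. Finally, $H-1\ge H/2$. ∎

For parts (a), (b) and (c), take $\alpha=0$, $1/2$ and $1$ respectively. We will show that for $\Delta\le1/8$,
$$\sum_i\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega^i})\le264N\Delta^2/\ell^{2\alpha}.\tag{4}$$
Each part then follows from Lemma C.1 with $\Delta=\min\{1/8,\ \ell^\alpha\sqrt{I/(528N)}\}$.

We use the chain rule and the fact that revealing extra variables cannot decrease KL divergence. We also use
$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12+\delta)\,\|\,\mathrm{Ber}(\tfrac12-\delta)\big)\le\frac{4\delta^2}{1/4-\delta^2}\le22\delta^2\qquad(|\delta|\le\tfrac14).\tag{5}$$

### C.2 The Oblivious Adversary

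Make every slot a decision slot, and reveal all trajectories. Each episode depends on only one coordinate of $\omega$. By (5), the left side of (4) is at most $22N\Delta^2$. This also holds for randomized policies.

### C.3 The Watcher

We allow randomized Markov policies. Every odd slot $j<J$ is a decision slot. In slot $j+1$, the watcher completes each agent's pair using the sign it has just observed. If $J$ is odd, the last slot starts at $z_{1/2}$. There are $\lfloor J/2\rfloor\ge J/8$ decision slots.

Fix a round and condition on the past and the server's randomness. Imagine that each agent keeps its current policy until slot $J$. The episodes after the actual end of the round will be discarded and drawn afresh, which leaves the law of the real process unchanged. Call the part of a trajectory from step 2 onward its *tail*. Reveal the following items in order.

1. Reveal all initial states and first actions, and the trajectories of the unpaired last slot. For each pair that lies wholly in the continuation, reveal its two tails *without their order*.
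2. If the round begins with the second half of a pair, reveal each agent's first tail.
3. Every count is now known at the end of each pair. For each agent, find the first pair by whose end one of its thresholds has been reached, and reveal the order of that pair's tails. Since counts only increase, this determines when the round ends.
4. If the round ends in the middle of a pair, reveal the order of that pair's tails for each agent.

These items determine the uploads.

The law of item 1 does not depend on $\omega$. Indeed, this holds for the number of successes in a pair, and the law of a tail given its outcome depends only on the Markov policy.

Given item 1, the orders of different pairs are independent. If two tails have the same outcome, their order is uniform. Otherwise the good tail comes first with probability
$$\frac{(\frac12+\Delta\omega_i\sigma)^2}{(\frac12+\Delta)^2+(\frac12-\Delta)^2}=\frac12+\frac{2\Delta\omega_i\sigma}{1+4\Delta^2}.$$

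Thus items 2–4 make at most three informative revelations per agent. Each depends on one coordinate of $\omega$ and contributes at most $88\Delta^2$, by (5). The total over all rounds is at most $264MK\Delta^2=264N\Delta^2/\ell$. This proves (b), and completes the proof of Theorem 5.1.

### C.4 The Listener

If $\ell<4$, part (c) follows from part (a). Otherwise let $b=\lfloor\ell/4\rfloor-1$, so that $b+1\ge\ell/8$.

A threshold at a step $h\ge2$ could reveal the outcome of the episode that triggers it, so the adversary must avoid such triggers. For a given round, let $\tau\le\infty$ be the smallest threshold, over all agents, on the triples $(y,\pi_h(y),h)$ with $h\ge2$ and $y\in\{\text{good},\text{bad}\}$. Here $\pi$ is the policy of the agent concerned. The *closing state* is $z_1$ if this minimum is attained at the good state, and $z_0$ otherwise.

Number the slots of the round from 1. The listener schedules, in this order:

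1. $b$ slots from $z_{1/2}$;
2. as many whole pairs as fit into slots $b+1,\dots,\tau-1$, each beginning with a decision slot;
3. the closing state, until the round ends.

It knows the signs because it has heard the deterministic policies.

*Number of decision slots.* Suppose the round has $n$ slots, of which $g$ are decision slots. If it does not reach stage 3, then $n\le b+2g$. If it does, then $\tau\le b+2g+2$, and stage 3 lasts at most $\tau$ slots. In both cases $n\le4g+2(b+1)$. Summing over rounds gives $J\le4\sum g+J/2$, so there are at least $J/8$ decision slots.

*Information.* Condition on the past and the server's randomness, and reveal all scheduled indices. This fixes the initial states. It also fixes the first slot $n^\circ$ at which a step-1 threshold, an abort or the horizon would end the round. No other threshold can be reached before slot $\tau$.

If $n^\circ$ is not the first slot of a pair, the uploads are a function of the pair totals and the neutral outcomes. Their law does not depend on $\omega$.

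Otherwise the round ends at $n^\circ$. Each agent's upload is then determined by its number of successes, and these numbers are independent across agents. Each is a sum of three independent terms: a $\mathrm{Bin}(b,\frac12)$ variable, the totals of whole pairs, and one $\mathrm{Ber}(\frac12+\Delta\omega_i\sigma)$ variable.

Reveal the pair totals, and let $p$ be the mass function of $\mathrm{Bin}(b,\frac12)$. Bounding KL by $\chi^2$, one agent contributes at most
$$16\Delta^2\sum_y\frac{(p(y)-p(y-1))^2}{p(y)+p(y-1)}=32\Delta^2\,\mathbb E\Big(1-\frac{2W}{b+1}\Big)^2=\frac{32\Delta^2}{b+1},$$
where $W\sim\mathrm{Bin}(b+1,\frac12)$. The total is at most $256MK\Delta^2/\ell=256N\Delta^2/\ell^2$. This proves (c).

### C.5 The Unrestricted Adversary

Take $\Delta=1/2$ and use only the index $i=1$, so that $\omega=\pm1$. Suppose an agent's policy has sign $\sigma$ at $x_1$. Then one of $x_1,u_{1,\sigma}$ surely succeeds and the other surely fails. Define $\tau$ and the closing state as in C.4. In slot $t$ of a round, the adversary acts as follows.

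- For odd $t<2\tau-1$, every agent starts at $z_{1/2}$. Call the outcome that agent's *coin*.
- For even $t<2\tau-1$, each agent starts at whichever of $x_1,u_{1,\sigma}$ has the outcome opposite to its last coin. Call this state its *label*.
- For $t=2\tau-1$, every agent starts at the closing state.

After $2k\le2\tau-2$ slots, each agent has exactly $k$ successes and $k$ failures. So no threshold at a step $h\ge2$ is reached before slot $2\tau-1$, and one is reached in that slot. Whether the round reaches a given slot thus depends only on the server's choices and on earlier labels.

Under either $\omega$, each label is a bijective function of its coin. The uploads are determined by the labels played and, if the round ends just after a coin slot, by the last coins. Those last coins have no labels. Under either $\omega$, all these variables are independent and uniform. By induction over rounds, $\mathbb P_+=\mathbb P_-$.

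Let $Z$ be the number of episodes started at $x_1$. A round of $n$ slots has $\lfloor n/2\rfloor\ge(n-1)/2$ even slots. In each of them, each agent starts at $x_1$ with probability $1/2$. Hence $\mathbb EZ\ge M(J-K)/4$.

The view records how often each sign was played at $x_1$. Each such play costs $H-1$ under exactly one value of $\omega$. Therefore
$$\mathbb E_+\mathrm{Regret}(T)+\mathbb E_-\mathrm{Regret}(T)=(H-1)\,\mathbb EZ,$$
which proves (d). ∎

## Appendix D. Proof of Theorem 4.3

Since $M\le K\le J$, we have $M\le\sqrt N$ and $M\le\sqrt{MK}$.

### D.1 Part (a): FedCount-Spanner

Condition on all initial states. The round boundaries, the epoch boundaries and the vectors $\nu_e$ are then deterministic.

**Step 1: number of rounds.** Every round not cut short by the horizon adds at least $t_e(x)$ to $\nu_e(x)$ for some $x$. So an epoch has at most $SM$ rounds.

Every completed epoch has a state $x$ with $\nu_e(x)\ge\max\{1,\bar\nu_e(x)/(4F)\}$. A given state can play this role at most $1+8F\log N$ times. The number of epochs is therefore at most $E:=12SF\iota$, and the number of rounds is at most $SME=K_0$.

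Before the last round of an epoch, its count at each $x$ is below $Mt_e(x)$. That round adds at most $Mt_e(x)$. Hence
$$\nu_e(x)\le\bar\nu_e(x)/(2F)+2M\qquad\text{for all }x.\tag{6}$$

**Step 2: concentration and simulation.** For a vector $\nu$ of initial-state counts, let $d_h(\nu,\pi)\in\mathbb R^{SA}$ be the expected step-$h$ counts under $\pi$. Put
$$V(\nu,\pi)=\sum_h\langle d_h(\nu,\pi),r_h\rangle,\qquad \mathrm{gap}(\nu,\pi)=\sum_x\nu(x)\big(V_1^\star-V_1^\pi\big)(x).$$
Primes denote the same quantities in other MDPs. The function $\mathrm{gap}(\cdot,\pi)$ is linear with coefficients in $[0,H]$.

By Hoeffding's inequality and a union bound, with probability at least $1-1/N$, the true MDP satisfies (1) in every epoch and
$$\|n_h^e-d_h(\nu_e,\pi_e)\|_2\le\sqrt S\gamma\qquad\text{for all }e,h.\tag{7}$$
Here we used that a deterministic policy visits at most $S$ state-action pairs at each step. We work on this event. In particular, every $\Pi_e$ contains an optimal policy $\pi^\star$.

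Define
$$G_{e,h}=\mathrm{Id}+\gamma^{-2}\sum_{e'<e}n_h^{e'}(n_h^{e'})^\top,\qquad\kappa^2=SA+4E\le5E.$$
By the definition of $\mathcal C_e$, any two of its MDPs satisfy
$$\|P'_h(y\mid\cdot)-P''_h(y\mid\cdot)\|_{G_{e,h}}\le\kappa,\qquad\|r'_h-r''_h\|_{G_{e,h}}\le\kappa.$$

Suppose that $\|d'_h(\nu,\pi)\|_{G_{e,h}^{-1}}\le\rho$ for all $h$. The expected state counts at step $h+1$ differ by $(d''_h-d'_h)P''_h+d'_h(P''_h-P'_h)$. Thus $\|d''_{h+1}-d'_{h+1}\|_1\le\|d''_h-d'_h\|_1+S\kappa\rho$. Also $V''-V'=\sum_h\big(\langle d''_h-d'_h,r''_h\rangle+\langle d'_h,r''_h-r'_h\rangle\big)$. Consequently
$$\|d''_h-d'_h\|_1\le HS\kappa\rho,\qquad|V''(\nu,\pi)-V'(\nu,\pi)|\le2H^2S\kappa\rho.\tag{8}$$

**Step 3: most epochs are calm.** Call epoch $e$ *calm* if
$$\|d_h(\nu_e,\pi)\|_{G_{e,h}^{-1}}\le2\sqrt S\gamma\qquad\text{for all }h\text{ and all }\pi\in B_e.$$
This is determined before $\pi_e$ is drawn, because $\nu_e$ is deterministic.

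In an epoch that is not calm, $\pi_e$ violates the inequality for some $h$ with conditional probability at least $1/D$. When it does, (7) and $G_{e,h}\succeq\mathrm{Id}$ give $\|n_h^e\|_{G_{e,h}^{-1}}\ge\gamma$. Then $\det G_{e+1,h}\ge2\det G_{e,h}$.

Each determinant lies between 1 and $(1+N^2/\gamma^2)^{SA}\le(1+N)^{SA}$. So there are at most $2HSA\iota$ violations. Apply Lemma B.1 with $B=1$, $q=1/D$ and $\lambda=\iota$. Outside a further event of probability at most $1/N$, the number of epochs that are not calm is at most
$$2D(2HSA\iota+\iota)\le F.$$

**Step 4: regret of calm epochs.** Let $e$ be calm, and let primes refer to its reference MDP. Apply (8), starting from the true MDP, and use $G_{e,h}\succeq\mathrm{Id}$. Every $\pi\in B_e$ satisfies
$$\|d'_h(\nu_e,\pi)\|_{G_{e,h}^{-1}}\le2\sqrt S\gamma(1+HS\kappa)\le4HS^{3/2}\kappa\gamma.$$

The vector $d'_h(\nu_e,\pi)$ is linear in $X(\pi)$. By the spanner property, the same norm is at most $\rho:=4DHS^{3/2}\kappa\gamma$ for every $\pi\in\Pi_e$. Now apply (8), starting from the reference MDP. Any two MDPs in $\mathcal C_e$ agree on $V(\nu_e,\pi)$ to within $4H^2S\kappa\rho$, for every $\pi\in\Pi_e$.

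Each $\pi\in\Pi_e$ is at least as good as $\pi^\star$ in some MDP of $\mathcal C_e$. Therefore
$$\mathrm{gap}(\nu_e,\pi)\le\Gamma:=8H^2S\kappa\rho\qquad\text{for all }\pi\in\Pi_e.\tag{9}$$
The sets $\Pi_e$ decrease, so (9) covers $\pi_e$ and the policy of every later epoch.

**Step 5: regret of the other epochs.** Suppose $e$ is not calm. Let $\mu$ be the sum of $\nu_{e'}$ over the calm epochs $e'<e$. By (6) and Step 3,
$$\bar\nu_e(x)\le\mu(x)+F\big(\bar\nu_e(x)/(2F)+2M\big).$$
Hence $\bar\nu_e(x)\le2\mu(x)+4FM$, and (6) gives $\nu_e(x)\le\mu(x)/F+4M$. By (9),
$$\mathrm{gap}(\nu_e,\pi_e)\le E\Gamma/F+4MSH.$$

Summing over both kinds of epochs,
$$\mathrm{Regret}(T)\le2E\Gamma+4FMSH=O\big(H^8S^{25/2}A^5\iota^{9/2}\sqrt N+H^3S^4A^2\iota M\big).$$
The two failure events add at most $2H$ in expectation. This proves (a).

### D.2 Parts (b) and (d): Isolated Episodes

Each recorded episode is selected before it begins. The successive recorded transitions from a given triple are therefore i.i.d. Apply Hoeffding's inequality with a union bound over subsets of states, triples and sample sizes. This gives (3) with $\beta=3\sqrt{S\iota}$.

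For (b), Lemma B.2 bounds the expected regret of the recorded episodes, of which there are at most $MK$, by $O(H^2SA\sqrt{\iota MK})$. Within a block, the policy is constant and the watcher hears no messages. Given the past, the initial states of the block are thus independent of the probe's position. So the block's expected regret equals its length times the expected regret of its probe slot. Multiplying by $6\ell$ and using $\ell\sqrt{MK}=\sqrt{N\ell}$ proves (b).

For (d), Lemma B.2 bounds the expected regret of the first $K-1$ slots by $O(H^2SA\sqrt{\iota N})$. The last round costs at most $HM(J-K+1)$.

### D.3 Part (c): FedCount-Abort

Without the cap, the number of rounds is at most $\sum_j\xi_j+K/8+1$. The sum has mean $K/8$. By Chernoff's bound, it exceeds $3K/4$ with probability at most $2^{-3K/4}\le1/N$. We may therefore analyze the algorithm without the cap, at a cost of $H$ in expected regret.

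Fix $h<H$ and $y$, and let $p=P_h(y\mid\cdot)$. Let $\mathcal W$ be the set of differences between a grid point in (2) and $p$. For each upload, put $\eta=Y-\langle z,p\rangle$. Unless marked otherwise, sums below run over the uploads received so far.

**Step 1: the fitted error is small on the uploads.** A listener receives no message during a round, and the round's length depends only on the server's coins. Condition on the past, the round's length, and all its trajectories up to step $h$. The transitions at step $h$ are then independent. So the variables $\eta$ of different agents are independent, centered and sub-Gaussian with variance proxy $n_{\max}/4$.

For a fixed $w\in\mathcal W$, it follows that
$$\exp\Big(\frac2{n_{\max}}\sum\big(\eta\langle z,w\rangle-\tfrac14\langle z,w\rangle^2\big)\Big)$$
is a supermartingale over rounds. With probability at least $1-e^{-\Lambda}$, after every round,
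$$\sum\eta\langle z,w\rangle\le\tfrac14\sum\langle z,w\rangle^2+n_{\max}\Lambda/2.\tag{10}$$

Suppose (10) holds for all $w\in\mathcal W$. Let $\hat w=\hat P_h(y\mid\cdot)-p$, and choose $w^\circ\in\mathcal W$ with $\|w^\circ\|_\infty\le1/N$. An upload of $n$ episodes has $|\eta|\le n$ and $|\langle z,w^\circ\rangle|\le n/N$. By the optimality of $\hat w$ in (2),
$$\sum\big(\langle z,\hat w\rangle^2-2\eta\langle z,\hat w\rangle\big)\le\sum\big(\langle z,w^\circ\rangle^2-2\eta\langle z,w^\circ\rangle\big)\le3n_{\max}.$$
Together with (10), this gives
$$\sum\langle z,\hat w\rangle^2\le8n_{\max}\Lambda.\tag{11}$$

**Step 2: random aborts expose every coordinate.** Fix $w\in\mathcal W$ and $(x,a)$ with $u:=|w(x,a)|>0$. Let $z_j^m$ be agent $m$'s within-round count vector at step $h$, just after slot $j$. Define
$$C_j=\#\{m:|\langle z_j^m,w\rangle|\ge u/2\}\in[0,M].$$

If agent $m$ visits $(x,a,h)$ in slot $j$, its inner product with $w$ changes by $u$ in absolute value. Before the slot, that inner product was either $0$ or $\langle z_{j-1}^m,w\rangle$. So agent $m$ is counted in $C_j$ or in $C_{j-1}$. At the end $t$ of any round, it follows that $\sum_{j\le t}C_j\ge\bar n_h(x,a)/2$.

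The coin $\xi_j$ is independent of $C_j$ and of the past. When $\xi_j=1$, every $z_j^m$ is uploaded. By Lemma B.1, with probability at least $1-e^{-\Lambda}$, after every round,
$$\sum\langle z,w\rangle^2\ge\frac{u^2}4\sum_{j\le t}\xi_jC_j\ge\frac{u^2}4\Big(\frac{q\,\bar n_h(x,a)}4-M\Lambda\Big).\tag{12}$$

**Step 3: regret.** There are at most $2HS^2A(N+1)^{SA}\le e^\Lambda/N$ events of the forms (10) and (12). They all hold with probability at least $1-1/N$.

Suppose $\bar n_h(x,a)\ge n_0=8M\Lambda/q$. Then the right side of (12) is at least $u^2q\,\bar n_h(x,a)/32$. Take $w=\hat w$, and use (11) and $n_{\max}\le9\ell$. This gives
$$|\hat P_h(y\mid x,a)-P_h(y\mid x,a)|\le136\,\ell\sqrt{\Lambda/\bar n_h(x,a)}.$$
Summing over $y$ establishes (3).

Each round has at most $Mn_{\max}\le n_0$ episodes. Lemma B.2 therefore bounds the expected regret by
$$O\big(H^2S^2A\,\ell\sqrt{N\iota}+H^2S^2A^2\iota\,\ell M\big).$$
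Since $M\le\sqrt N$, this proves (c). ∎
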